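# Single-Machine Scheduling with Exponential Processing Times and Unordered Cost Functions: Quasi-Polynomial Approximation and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequencing $n$ jobs with independent exponential processing times on one machine to minimize the expected sum of stochastic costs, whose mean functions are non-negative and non-decreasing. Cai and Zhou solved this problem when the mean costs, multiplied by the processing rates, are totally ordered by their increments. We treat it without that hypothesis. Provided expected costs can be evaluated, a sequence within a factor $1+\varepsilon$ of optimal can be found in quasi-polynomial time in two settings: arbitrary costs, if distinct rates have at least inverse quasi-polynomial relative gaps, and arbitrary rational rates, if the mean costs are piecewise polynomial with rational data. The first result extends to processing times made up of quasi-polynomially many unit and exponential phases. We also prove that exact optimization is strongly NP-hard, even with two rates and convex polynomial costs.

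**Key words:** Approximation scheme, Due dates, Exponential processing times, NP-hardness, Single machine, Stochastic scheduling

## 1. Introduction

One machine must process a set $N=\{1,\dots,n\}$ of $n\ge2$ jobs without preemption. All jobs are present at time zero, and their processing times $p_j$ are independent. Completing job $j$ at time $t$ costs $f_j(t)$, where $f_j$ is a stochastic process independent of the processing times. We seek a sequence $\pi$, fixed in advance, that minimizes

$$\mathrm{ETC}(\pi)=\mathrm E\Big[\sum_{j}f_j(C_j(\pi))\Big]=\sum_j \mathrm E[m_j(C_j(\pi))],\tag{1.1}$$

where $C_j(\pi)$ is the completion time of job $j$ and $m_j(t)=\mathrm E[f_j(t)]$. Throughout, $m_j$ is non-negative and non-decreasing, $\mathrm E[m_j(p_1+\dots+p_n)]$ is finite, and OPT denotes the minimum of (1.1). An important special case is

$$f_j(t)=w_j\,\psi(t-d_j)\,I_{\{t>d_j\}},\tag{1.2}$$

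with weights $w_j\ge0$, random due dates $d_j$, and a non-negative non-decreasing function $\psi$. Taking $\psi\equiv1$ gives the weighted number of tardy jobs, and $\psi(x)=x$ gives the weighted tardiness.

Our main subject is the problem $1\mid p_j\sim\exp(\lambda_j)\mid \mathrm E[\sum f_j(C_j)]$, in which $p_j$ is exponential with rate $\lambda_j$. The closest earlier work is as follows.

Derman et al. (1978), Pinedo (1983) and Boxma and Forst (1986) found optimal priority rules for cases of (1.2) with common, identically distributed or compatible due dates. Pinedo (2002) treated deterministic costs whose order of steepness agrees with the order of the products $\lambda_jw_j$.

Cai and Zhou (2005, Theorem 1) proved that the sequence $(1,\dots,n)$ is optimal if

$$\lambda_i[m_i(t)-m_i(s)]\ \ge\ \lambda_j[m_j(t)-m_j(s)]\qquad\text{for all } i<j,\ s<t.\tag{1.3}$$

This requires every pair of jobs to be comparable. For the weighted number of tardy jobs, it already fails with two different deterministic due dates.

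Cai, Wu and Zhou (2007) extended this line of work to a class of compound-type distributions and to chains of jobs. To our knowledge, neither an approximation scheme nor a hardness result was known for the exponential problem with unordered costs. The recent results of Moseley et al. (2026) and Hwang (2026) on hardness and approximation concern linear costs and two-point distributions on parallel machines.

For deterministic processing times, Bansal and Pruhs (2014) gave a constant-factor approximation, and Cheung et al. (2017) obtained the factor $4+\varepsilon$. Building on Höhn et al. (2018), Antoniadis et al. (2017) gave a quasi-polynomial approximation scheme for quasi-polynomially bounded data. Armbruster et al. (2025) treated release dates. In these problems, the jobs preceding $j$ affect its cost through one number. In ours they act through a whole distribution, whose remote tail may determine the optimum.

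We prove three results, none of which assumes (1.3).

1. If distinct rates differ by a factor of at least $1+1/P$, a $(1+\varepsilon)$-optimal sequence can be found in time $2^{O(\varepsilon^{-1}\log^{12}(nP/\varepsilon))}$. Each job may also consist of up to $P$ unit and exponential phases (Theorem 1).
2. For exponential jobs, no gap between rates is needed under mild bounds on the data. These bounds cover piecewise polynomial mean costs with rational data in binary (Theorem 2).
3. The problem is strongly NP-hard with only two rates, and it has no fully polynomial approximation scheme unless P = NP (Theorem 3).

Running time counts arithmetic operations, comparisons and *evaluations*. An evaluation returns $\mathrm E[m_j(X)]$, where $X$ is a given constant plus a sum of independent exponential variables with given rates. For piecewise polynomial $m_j$, this expectation has a closed form.

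Two ideas in our proofs come from earlier work. Halving a schedule recursively, and creating slack by paying for a few extra jobs, is taken from Höhn et al. (2018), Antoniadis et al. (2017) and Armbruster et al. (2025). Summarizing a sum of independent variables by power sums of their parameters follows Daskalakis and Papadimitriou (2015), who work with indicators and total variation distance. We need bounds on *relative* error over the entire tail. We obtain them by holding the slowest exponential phase fixed and using the gamma mixture representation (Moschopoulos, 1985; see also Yu, 2009).

Section 2 contains the theorems and proofs, Section 3 gives two applications, and Section 4 concludes.

## 2. Main results

Let $P$ be a positive integer. We first work under the following assumptions.

**(A1)** Each $p_j$ is a sum of at most $P$ *phases*. All phases are independent, and each is either exponential or equal to one unit of time.

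**(A2)** The numbers $\min\{1,\lambda/\lambda'-1\}$, taken over all pairs of phase rates $\lambda>\lambda'$, lie within a factor $P$ of one another.

Assumption (A2) holds if distinct rates differ by a factor of at least $1+1/P$. In particular, it holds if the phase rates, or the phase means, are integers at most $P$.

**THEOREM 1.** *Assume (A1) and (A2). Let $0<\varepsilon\le1$ and $L=\log_2(2nP/\varepsilon)$. For arbitrary non-negative non-decreasing mean costs, a sequence $\pi$ with*

$$\mathrm{ETC}(\pi)\le(1+\varepsilon)\,\mathrm{OPT}$$

*can be found deterministically with $2^{O(L^{12}/\varepsilon)}$ operations and evaluations.*

The proof uses three lemmas. For a multiset $S$ of jobs, let $p(S)$ be the sum of independent copies of their processing times, and put $g_j(S)=\mathrm E[m_j(p(S))]\in[0,\infty]$. Job $j$ need not belong to $S$.

For non-negative random variables, write $X\preceq_c Y$ if $\Pr(X>t)\le e^c\Pr(Y>t)$ for all real $t$. The indices add along chains of such relations. The relation is preserved when the same independent variable is added to both sides. Integrating over the level sets of $m_j$ shows that it implies $\mathrm E[m_j(X)]\le e^c\,\mathrm E[m_j(Y)]$.

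Put $Q=nP$ and $\delta=\varepsilon/(50n)$. Let the *reference rate* $\lambda_0$ be a phase rate or $\infty$. An exponential phase of rate $\lambda$ is *slow* if $\lambda<\lambda_0$, and *fast* if $\lambda>(1+Q/\delta)\lambda_0$. The remaining phases are divided into *types*:

- the unit phases;
- the phases of rate $\lambda_0$;
- for each integer $b$, the phases in *band* $b$, defined by $2^{b-1}<\lambda/\lambda_0-1\le2^b$.

By (A2), the values $\lambda/\lambda_0-1$ occurring in bands lie within a factor $PQ/\delta$ of one another. So at most $T=\lceil\log_2(PQ/\delta)\rceil+4=O(L)$ types occur.

Let $Z$ be exponential with rate $\lambda_0$. If $\lambda_0=\infty$, put $Z=0$; in that case every exponential phase is slow.

**LEMMA 1.** *Let all the variables below be independent.*

*(a) If $\lambda_0<\infty$ and $Y\ge0$, then $\Pr(Z+Y>t)\le \mathrm E[e^{\lambda_0Y}]\Pr(Z>t)$. In particular, $Z+Y\preceq_\delta Z$ if $Y$ is a sum of at most $Q$ fast phases.*

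*(b) If $X,Y_1,Y_2$ are phases of one type, then $Z+X\preceq_0Z+Y_1+Y_2$.*

*Proof.* (a) We have $\Pr(Z>t-y)\le e^{\lambda_0y}\Pr(Z>t)$ for $y\ge0$. A fast phase contributes the factor $\lambda/(\lambda-\lambda_0)\le1+\delta/Q$ to $\mathrm E[e^{\lambda_0Y}]$.

(b) Only a band $b$ needs an argument. By stochastic monotonicity, we may give $X$ the rate $\alpha=\lambda_0(1+2^{b-1})$, and $Y_1,Y_2$ the rate $\beta=\lambda_0(1+2^b)$. Since $2\alpha-\beta=\lambda_0$, the Laplace transform of $\Pr(Z+Y_1+Y_2>t)-\Pr(Z+X>t)$ is

$$\frac{\lambda_0}{s(s+\lambda_0)}\left[\frac{\alpha}{s+\alpha}-\frac{\beta^2}{(s+\beta)^2}\right]=\frac{\lambda_0}{(s+\alpha)(s+\beta)^2}\left[\alpha+\frac{(\beta-\alpha)\lambda_0}{s+\lambda_0}\right].$$

The right side is the transform of a sum of convolutions of non-negative functions. □

The next lemma reduces the possible completion time distributions to a short list.

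**LEMMA 2.** *In time $2^{O(L^3)}$ one can construct a family $\mathcal R$ of multisets of jobs, containing $\emptyset$, and an operation $\oplus$ with the following properties. If $y\in\mathcal R$, $|y|<n$ and $j\in N$, then $y\oplus j\in\mathcal R$ has size $|y|+1$. If $S=\{j_1,\dots,j_k\}\subseteq N$ and $y=(\cdots(\emptyset\oplus j_1)\cdots)\oplus j_k$, then*

$$e^{-\varepsilon/10}g_j(S)\le g_j(y)\le e^{\varepsilon/10}g_j(S)\qquad\text{for all }j.\tag{2.1}$$

We call any such $y$ a *representative* of $S$. It may depend on the order in which the jobs are added.

*Proof.* Put $D=\lceil\log_2(QT/\delta)\rceil$ and $\xi=\delta/(DT)$. Given a multiset $A$ of at most $n$ jobs, take its smallest phase rate as $\lambda_0$, or $\infty$ if there is none. For band $b$, put $\beta=\lambda_0(1+2^b)$. Give each phase of $A$ in this band, of rate $\lambda$, the parameter

$$x=\frac{\beta-\lambda}{\beta-\lambda_0}\in[0,1/2),$$

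and let $s_d$ be the sum of the $d$th powers of these parameters.

The *signature* of $A$ consists of $\lambda_0$, the number of phases of each type, and the integers $\lfloor s_d/\xi\rfloor$, $1\le d\le D$, for each band. There are $2^{O(L^3)}$ signatures. We claim that

$$p(A)\preceq_{5\delta}p(A')\quad\text{whenever $A$ and $A'$ have the same signature.}\tag{2.2}$$

This is clear if $\lambda_0=\infty$. Otherwise fix a band, and let $Y,Y'$ be the sums of the $k$ phases that $A,A'$ have in it. Define $a_r$ by

$$\sum_{r\ge0}a_r\zeta^r=\frac1{1-\zeta}\prod_{i=1}^k\frac1{1-x_i\zeta}=\frac1{1-\zeta}\exp\Big(\sum_{d\ge1}\frac{s_d\zeta^d}{d}\Big).$$

Expanding the Laplace transform of $Z+Y$ in powers of $1/(s+\beta)$ shows that its density is proportional to

$$e^{-\beta t}\sum_{r\ge0}a_r(\beta-\lambda_0)^r\frac{t^{k+r}}{(k+r)!}.\tag{2.3}$$

Because of the factor $1/(1-\zeta)$, we have $0<a_0\le a_1\le\cdots$. Equality of the signatures gives

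$$\Delta:=\sum_{d\ge1}|s_d-s'_d|\le D\xi+Q2^{-D}\le2\delta/T.$$

The series $\sum a'_r\zeta^r$ is the product of $\sum a_r\zeta^r$ and $\exp(\sum_d(s'_d-s_d)\zeta^d/d)$. The coefficients of the last series have absolute sum at most $e^\Delta$. As $a_r$ is non-decreasing, $a'_r\le e^\Delta a_r$, and symmetrically $a_r\le e^\Delta a'_r$. After normalizing (2.3), the densities of $Z+Y$ and $Z+Y'$ are therefore within a factor $e^{2\Delta}$ everywhere.

Now keep one phase of $A$ of rate $\lambda_0$ as $Z$. Delete the fast phases of $A$ using Lemma 1(a), replace its bands by those of $A'$ one at a time, and add the fast phases of $A'$. The indices sum to at most $\delta+4\delta$, which proves (2.2).

Put $\mathcal R_0=\{\emptyset\}$. For $k<n$, form all multisets $y+j$ with $y\in\mathcal R_k$ and $j\in N$, and let $\mathcal R_{k+1}$ retain one for each signature. Define $y\oplus j$ to be the retained multiset with the signature of $y+j$, and let $\mathcal R=\bigcup_k\mathcal R_k$. Applying (2.2) in both directions after each addition gives (2.1), since $5n\delta=\varepsilon/10$. □

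We next describe schedules by maps $\sigma:N\to\{1,\dots,n\}$ that assign jobs to *slots*, with several jobs allowed in one slot. Write $S_k=\{j:\sigma(j)\le k\}$. The following lemma says that a nearly optimal schedule can be built by reading the jobs in a simple order, with only a few slots partly filled at any moment.

**LEMMA 3.** *In time $2^{O(L^7)}$ one can construct a family $\mathcal H$ of subsets of $N$ and an integer $W=O(L^9/\varepsilon)$ for which there exist maps $h,\sigma:N\to\{1,\dots,n\}$, with $h\le\sigma$, such that:*

*(i) if the jobs are listed by increasing $h(j)$, with ties broken by index, then every initial segment of the list belongs to $\mathcal H$;*

*(ii) for each $k$, the set $\{\sigma(j):h(j)\le k\le\sigma(j)\}$ has at most $W$ elements;*

*(iii) $\sum_jg_j(S_{\sigma(j)})\le e^{\varepsilon/5}\,\mathrm{OPT}$.*

*Proof.* Fix an optimal sequence. Let $S_k^*$ be the set of its first $k$ jobs, let $z_k^*$ be a representative of $S_k^*$, and put $c_j(k)=g_j(S_k^*)$. Then $c_j(k)$ is non-decreasing in $k$, and by (2.1) it is within a factor 2 of $g_j(z^*_k)$.

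Initially $\sigma(j)$ is the position of $j$ in this sequence. We modify $\sigma$ while tracking $\Phi=\sum_jc_j(\sigma(j))$, which starts at OPT. Put

$$\nu=\lceil\log_2n\rceil,\qquad u=\frac{\mathrm{OPT}}n,\qquad \eta=\frac{\varepsilon}{400T\nu},\qquad G=T(1+\lfloor\log_2P\rfloor)(\nu+2).$$

The *level* of job $j$ is the least integer $i\ge0$ with $c_j(\sigma(j))\le2^iu$. Step 2 shows inductively that $\Phi\le2\,\mathrm{OPT}$, so levels are at most $\nu+1$.

Take a binary tree of height $\nu$ whose leaves are the slots in order, and let $I_v$ be the interval of slots below node $v$. We process the internal nodes in order of depth. Each node $v$ receives a set $J_v$ of jobs and divides it between its children. Every job of $J_v$ is either *active*, with its slot in $I_v$, or *frozen*, with its slot to the right of $I_v$. The slot of a frozen job never changes. At the root, $J_v=N$ and all jobs are active.

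*Step 1: processing a node.* Let $M$ be the last slot of the left child of $v$, and $M'$ the last slot of $I_v$. Let $J^-$ and $J^+$ consist of the active jobs of $J_v$ with $\sigma(j)\le M$ and $\sigma(j)>M$, respectively.

Take as $\lambda_0$ the smallest phase rate in the current set $S_M$, and call one job of $S_M$ having such a phase the *anchor*. If $S_M$ has no exponential phase, put $\lambda_0=\infty$ and choose no anchor.

For a type $\tau$ and $0\le s\le\lfloor\log_2P\rfloor$, let $N_{\tau,s}$ consist of the jobs, other than the anchor, whose number of phases of type $\tau$ lies in $[2^s,2^{s+1})$. For each of the at most $G$ triples $\gamma=(\tau,s,i)$ with $0\le i\le\nu+1$, define

$$J_\gamma^+=\{j\in J^+\cap N_{\tau,s}: j\text{ has level }i\},\qquad r_\gamma=\lfloor\eta|J_\gamma^+|\rfloor,$$

$$F_\gamma(k)=\{j\in N_{\tau,s}:g_j(z_k^*)\le2^{i+1}u\}\quad(M<k\le M'),\qquad F_\gamma(M'+1)=\emptyset.$$

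Let $\theta_\gamma$ be the least $k>M$ with $|F_\gamma(k)\cap J^-|\le r_\gamma$, and put

$$F_v=\{j:j\text{ has a slow phase}\}\cup\bigcup_\gamma F_\gamma(\theta_\gamma).\tag{2.4}$$

The right child receives $J_v\cap F_v$, and the left child receives $J_v\setminus F_v$. If $j\in J_\gamma^+$ and $\sigma(j)\ge\theta_\gamma$, then $g_j(z^*_{\theta_\gamma})\le2c_j(\sigma(j))\le2^{i+1}u$. Hence

$$j\in J_\gamma^+\setminus F_v\quad\Longrightarrow\quad\sigma(j)\le\theta_\gamma-1.\tag{2.5}$$

Put $q_\gamma=\lfloor r_\gamma/(4G)\rfloor+1$. The *checkpoints* of $v$ are the slot $M+1$, the slots $\theta_\gamma-1$ that exceed $M$, and, for each $\gamma$, the slot of every $q_\gamma$th job of $J_\gamma^+$ in order of $\sigma$. Since $q_\gamma\ge(r_\gamma+1)/(4G)>\eta|J_\gamma^+|/(4G)$, their number is at most

$$K=\lceil1+G+4G^2/\eta\rceil=O(L^8/\varepsilon).$$

Now change $\sigma$ as follows.

- For each $\gamma$, postpone the jobs of $F_\gamma(\theta_\gamma)\cap J^-$ to slot $M+1$.
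- For each $\gamma$ with $\theta_\gamma-1>M$, choose $A_\gamma\subseteq F_\gamma(\theta_\gamma-1)\cap J^-$ of size $r_\gamma$, and postpone its jobs to slot $\theta_\gamma-1$. Such a set exists by the minimality of $\theta_\gamma$.
- Advance each job $j\in J^+\setminus F_v$ to the largest checkpoint not exceeding $\sigma(j)$.

A job asked to move to several slots goes to the latest of them.

No job of $J^-$ has a slow phase, so every active job passed to the right child now has its slot in that child's interval. An active job passed to the left child has its slot either in that child's interval or at a checkpoint. In the latter case we freeze it. The required form of the sets $J_v$ is thus preserved.

*Step 2: the increase in $\Phi$.* Advancing a job does not increase $\Phi$. The triple $\gamma=(\tau,s,i)$ asks for at most $2r_\gamma$ postponements, each to a slot $k$ with $c_j(k)\le2^{i+2}u$.

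A job of level $i$ satisfies $2^iu\le2c_j(\sigma(j))+u$, and it belongs to at most $T$ of the sets $J_\gamma^+$. So the increase at $v$ is at most

$$\sum_\gamma2\eta|J_\gamma^+|\,2^{i+2}u\ \le\ 8\eta T\sum_{j\in J^+}\big(2c_j(\sigma(j))+u\big),$$

with $\sigma$ taken before the change. The sets $J_v$ at one depth are disjoint. Hence a depth that begins with $\Phi\le2\,\mathrm{OPT}$ adds at most $40\eta T\,\mathrm{OPT}=\varepsilon\,\mathrm{OPT}/(10\nu)$. By induction, $\Phi\le(1+\varepsilon/10)\mathrm{OPT}$ throughout.

*Step 3: the change in the sets $S_k$.* Let $S_k$ and $S'_k$ be these sets before and after $v$ is processed. We show that

$$p(S'_k)\preceq_\delta p(S_k).\tag{2.6}$$

Unless $M<k<M'$, we have $S'_k\subseteq S_k$, and (2.6) is clear. So let $M<k<M'$, and call the jobs of $S'_k\setminus S_k$ *gained* and those of $S_k\setminus S'_k$ *lost*.

If $j$ is gained, there is no checkpoint in $(k,\sigma(j)]$. Any $q_\gamma$ consecutive jobs of $J_\gamma^+$ include one whose slot is a checkpoint. Thus $J_\gamma^+$ contains at most $q_\gamma-1\le r_\gamma/(4G)$ gained jobs. If it contains any, then (2.5) gives $\theta_\gamma-1>k$, so all $r_\gamma$ jobs of $A_\gamma$ are lost.

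Fix a type $\tau$, and let $R$ be the number of phases of type $\tau$ in lost jobs. If $\gamma=(\tau,s,i)$ and $J_\gamma^+$ contains a gained job, then $R\ge2^sr_\gamma$. The gained jobs of $J_\gamma^+$ therefore have at most $2^{s+1}r_\gamma/(4G)\le R/(2G)$ phases of type $\tau$. Summing over $\gamma$, all gained jobs together have at most $R/2$ such phases.

Gained jobs lie outside $F_v$, so they have no slow phase. The anchor does not move, and it supplies a phase $Z$ common to $S_k$ and $S'_k$. (If there is no anchor, $Z=0$.) Starting from $p(S'_k)$, delete the gained fast phases by Lemma 1(a). Replace each other gained phase by two unused lost phases of its type, by Lemma 1(b). Adding the remaining lost phases proves (2.6).

There are fewer than $n$ internal nodes, so the final sets satisfy $p(S_k)\preceq_{n\delta}p(S^*_k)$. Therefore $\sum_jg_j(S_{\sigma(j)})\le e^{\varepsilon/50}\Phi\le e^{\varepsilon/5}\mathrm{OPT}$, which is (iii).

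*Step 4: the map $h$ and the family $\mathcal H$.* Let $h(j)$ be the leaf that receives $j$. Then $h(j)\le\sigma(j)$.

If $h(j)\le k<\sigma(j)$, then $j$ was frozen at a node $v$ whose interval contains both $h(j)$ and $\sigma(j)$. So $v$ is an ancestor of $k$, and $\sigma(j)$ is one of its checkpoints. This gives (ii) with $W=1+\nu K$.

A set of the form (2.4) is determined by $\lambda_0$, the anchor, and, for each $\gamma$, a set $\{j:g_j(z)\le c\}$ with $z\in\mathcal R$ and $c$ real. For each $z$ there are at most $n+1$ such sets, including the empty set. We can therefore list $2^{O(L^6)}$ candidates for $F_v$ without knowing the optimal sequence or its cost.

An initial segment in (i) has the form $\{j:h(j)<k\}\cup\{j\le j':h(j)=k\}$. It is determined by $k$, $j'$ and the sets $F_v$ at the at most $\nu$ proper ancestors of $k$. Indeed, those sets show whether a job leaves the path to $k$, and on which side. Let $\mathcal H$ consist of $\emptyset$ and the $2^{O(L^7)}$ sets obtained from all such choices. □

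*Proof of Theorem 1.* We build an ordered list of batches of jobs, in which some *closed* batches are followed by $w\le W$ *open* batches. A state is a tuple

$$\big(H;\ y_0;\ (y_1,z_1),\dots,(y_w,z_w)\big),\qquad H\in\mathcal H,\quad y_i,z_i\in\mathcal R.$$

Here $H$ is the set of jobs placed so far. The entry $y_i$ is a representative of the current union of the closed batches and the first $i$ open batches. The entry $z_i$ is a promise of the value that $y_i$ will have when its batch closes.

Start from $(\emptyset;\emptyset)$ and allow three moves.

- *Open.* If $w<W$, choose $0\le i\le w$ and $z\in\mathcal R$. Insert an empty batch, with the pair $(y_i,z)$, as open batch $i+1$. The charge is zero.
- *Add.* Choose $j\notin H$ with $H\cup\{j\}\in\mathcal H$, and put it in $H$ and in some open batch $i$. Replace $y_{i'}$ by $y_{i'}\oplus j$ for all $i'\ge i$. The charge is $g_j(z_i)$.
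- *Close.* If $y_1=z_1$, close the first open batch, set $y_0=y_1$, and delete its pair. The charge is zero.

Each move preserves the stated meaning of the $y_i$. Compute a cheapest path to a state with $H=N$ and $w=0$. Let $\pi$ process its batches in order, with any order inside a batch. There are at most $(W+1)|\mathcal H||\mathcal R|^{2W+1}=2^{O(L^{12}/\varepsilon)}$ states, which gives the running time.

Suppose job $j$ lies in a batch with promise $z$. When that batch closes, $z$ is a representative of the union $S$ of that batch and all earlier ones, and $S$ does not change afterwards. By (2.1),

$$\mathrm E[m_j(C_j(\pi))]\le g_j(S)\le e^{\varepsilon/10}g_j(z).$$

Thus $\mathrm{ETC}(\pi)$ is at most $e^{\varepsilon/10}$ times the total charge of the path.

It remains to exhibit a cheap path. Take $h$, $\sigma$ and the list from Lemma 3. Let $z^{(k)}$ be the representative of $S_k$ obtained by adding its jobs in list order. For $k=1,\dots,n$, add the jobs with $h(j)=k$ in list order, each to a batch labelled $\sigma(j)$. If that batch does not yet exist, first open it with promise $z^{(\sigma(j))}$, keeping the labels in increasing order. After these jobs have been added, close batch $k$ if it exists.

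Since $h\le\sigma$, no job is sent to or before a closed batch. The entry $y$ of the batch labelled $k$ is always the result of adding the jobs of $S_k\cap H$ in list order. When this batch is due to close, $S_k\subseteq H$, so its promise is met. Properties (i) and (ii) make the other moves legal.

By (2.1) and (iii), the total charge is at most $e^{\varepsilon/10}e^{\varepsilon/5}\mathrm{OPT}$. Hence $\mathrm{ETC}(\pi)\le e^{2\varepsilon/5}\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. □

*Remark 1.* The algorithm can be made exact on every exponential instance that satisfies (1.3) under some numbering. By equation (2.8) of Cai and Zhou (2005), in the problem with only jobs $i$ and $j$, the difference $\mathrm{ETC}(j,i)-\mathrm{ETC}(i,j)$ is the integral of a strictly positive function against $\lambda_i\,dm_i-\lambda_j\,dm_j$ over $(0,\infty)$. Sorting by these two-job comparisons therefore recovers an order satisfying (1.3), apart from jumps at zero, which add only constants. Return the better of this order and $\pi$.

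*Remark 2.* The proof of Theorem 1 uses the evaluated numbers only through (2.1). So evaluations with relative error at most $\varepsilon/10$ suffice for its guarantee.

**EXAMPLE 1.** Take two jobs of rate 1, with $f_1(t)=2I_{\{t>2d\}}$ and $f_2(t)=I_{\{t>d\}}$, where $d\ge2$. Condition (1.3) fails in both orders. If processing times are replaced by their means, both orders cost zero. The true costs satisfy

$$\mathrm{ETC}(1,2)\ge(1+d)e^{-d},\qquad \mathrm{ETC}(2,1)=e^{-d}+2(1+2d)e^{-2d}.$$

Thus solving the deterministic counterpart, or ordering by $\lambda_jw_j$, can lose an unbounded factor.

Assumption (A2) can require a large $P$ when some rates are extremely close. The next theorem removes this restriction for exponential jobs.

**THEOREM 2.** *Let $p_j\sim\exp(\lambda_j)$, and let $\ell$ be a positive integer with $2^{-\ell}\le\lambda_j\le2^\ell$. Suppose that each $m_j$ is either identically zero, or vanishes before a given point $t_j\in[0,2^\ell]$ and satisfies*

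$$2^{-\ell}\min\{1,t-t_j\}^\ell\le m_j(t)\le(2+t)^\ell\qquad(t>t_j).\tag{2.7}$$

*Then, for $0<\varepsilon\le1$, a sequence of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found with $2^{O(\varepsilon^{-1}\log^{12}(n\ell/\varepsilon))}$ operations and evaluations.*

Suppose the rates are rational and the $m_j$ are piecewise polynomial, with all breakpoints and coefficients listed as binary rationals. Then the hypotheses hold with $\ell$ polynomial in the input length. For the lower bound in (2.7), use the first non-zero term of the expansion of $m_j$ to the right of $t_j$, and then monotonicity. For these instances the time is quasi-polynomial in the input length, whatever the numbers are.

*Proof.* Put jobs with zero cost last and ignore them. It suffices to obtain the factor $1+O(\varepsilon)$. Let $B=\lceil2n\ell/\varepsilon\rceil^c$, where $c$ is a sufficiently large absolute constant.

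Let $X$ be a sum of between 1 and $n$ independent exponential variables, with smallest rate $\lambda\in[2^{-\ell},2^{\ell+1}]$. Then

$$e^{-\lambda t_j-B}\le \mathrm E[m_j(X)]\le e^{-\lambda t_j+B}.\tag{2.8}$$

For the lower bound, use (2.7) on the event that a summand of rate $\lambda$ exceeds $t_j+2^{-\ell-1}$. For the upper bound, dominate $X$ by a sum of $n$ variables of rate $\lambda$. This gives the bound

$$e^{-\lambda t_j}\,\mathrm E\big[(2+t_j+Z)^\ell(\lambda(t_j+Z))^{n-1}\big],\qquad Z\sim\exp(\lambda),$$

in which the expectation is at most $e^B$.

Put $\Theta=\min_j\lambda_jt_j$. Apply (2.8) to a job attaining this minimum, and to the sequence in increasing order of $t_j$. This yields

$$e^{-\Theta-B}\le\mathrm{OPT}\le e^{-\Theta+2B}.\tag{2.9}$$

*Step 1: rounding.* Put $V=4\Theta+16B$, and round each rate up to $1+\lceil\log_2(V/\varepsilon)\rceil$ significant binary digits. Rates grow by a factor of at most $1+\varepsilon/V$ and remain in $[2^{-\ell},2^\ell]$. Distinct rates now differ by a factor of at least $1+\varepsilon/(4V)$. No sequence becomes more expensive.

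On the set $\{\sum_j\lambda_jp_j\le V\}$, defined with the old rates, the old joint density is at most $e^\varepsilon$ times the new one. Under the old distribution, the complement has probability at most $2^ne^{-V/2}$, and $\sum_jm_j(C_j)$ has second moment at most $e^{2B}$. By the Cauchy–Schwarz inequality, the complement contributes at most $e^{2B-V/4}\le\varepsilon\,\mathrm{OPT}$ to the cost of any sequence.

So it suffices to treat the rounded instance, to which $\Theta$ and OPT now refer. We still have (2.9) and $V\le4\Theta+16B$. If $\Theta\le B^{10}$, Theorem 1 applies with $P=B^{O(1)}$. Assume from now on that $\Theta>B^{10}$.

*Step 2: clusters.* Sort the jobs by $t_j$, and cut the list wherever two consecutive values have ratio greater than $1+B^2/\Theta$. Call the pieces *clusters*. Rearrange an optimal sequence so that the clusters appear in increasing order, keeping the order within each cluster. We claim that each job $j$ then costs either no more than before, or at most $e^{-2B}\mathrm{OPT}$.

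Let $S$ be the set of jobs up to and including $j$ in the new sequence. If $\lambda_it_j\ge\Theta+4B$ for all $i\in S$, the second alternative follows from (2.8) and (2.9). Otherwise take $i\in S$ with $\lambda_it_j<\Theta+4B$. Every job $i'$ in a cluster before that of $j$ satisfies

$$\lambda_it_{i'}<\frac{\Theta+4B}{1+B^2/\Theta}<\Theta-3B.$$

By (2.8) and (2.9), $i'$ strictly precedes $i$ in the optimal sequence, since otherwise $i'$ alone would cost more than OPT. In particular, $i$ lies in the cluster of $j$, so it is no later than $j$ in the optimal sequence. Thus $j$ has gained no predecessor, which proves the claim.

It now suffices to sequence each cluster $J$ separately, after the union $J_0$ of the earlier clusters.

*Step 3: one cluster.* Put $\kappa=\Theta/\max_{j\in J}t_j$. Then $2^{-\ell}\le\kappa\le\lambda_i$ for $i\in J\cup J_0$, and $\kappa t_j\ge\Theta-B^3$ for $j\in J$.

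Call $i\in J\cup J_0$ *far* if $\lambda_i>\kappa(1+B^9/\Theta)$. Replace the processing time of each far job by a constant $a_i\ge0$ that is a multiple of $1/(\kappa B^3)$ and satisfies

$$\Big|\kappa a_i-\ln\frac{\lambda_i}{\lambda_i-\kappa}\Big|\le B^{-3}.\tag{2.10}$$

Note that $\kappa a_i\le1+\ln\Theta\le B$. Let $j\in J$ and $j\in S\subseteq J\cup J_0$. We claim that the values of $g_j(S)$ before and after the replacement are either both at most $e^{-2B}\mathrm{OPT}$, or have ratio $1+O(1/B)$.

Let $\lambda_0$ be the smallest rate in $S$ before the replacement, and put $\kappa'=\kappa(1+B^4/\Theta)$.

Suppose first that $\lambda_0\ge\kappa'$. In both models, $p(S)$ is stochastically dominated by $B^2/\kappa$ plus a sum of $n$ exponential variables of rate $\kappa'$. Lemma 1(a) and (2.8) bound both costs by

$$\exp(2B^2+B-\kappa't_j)\le e^{-\Theta-3B}\le e^{-2B}\mathrm{OPT}.$$

Now suppose that $\lambda_0<\kappa'$. Write $p(S)=Y+X$, where $X$ is the total time of the far jobs of $S$ in either model. The variable $Y$ is a sum of $k+1\le n$ exponential variables with rates $\lambda_0\le\mu_1,\dots,\mu_k$. Its density is $e^{-\lambda_0t}\phi(t)$, where $\phi(t)$ is proportional to

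$$\int_{x\ge0,\ x_1+\dots+x_k\le t}\exp\Big(-\sum_{i=1}^k(\mu_i-\lambda_0)x_i\Big)\,dx.$$

Hence $\phi$ is non-decreasing, and rescaling $x$ shows that $\phi(t)/t^k$ is non-increasing. Set $\phi=0$ on the negative axis. Then $(1-nx/t)\phi(t)\le\phi(t-x)\le\phi(t)$ for all $x\ge0$. So the ratio of the densities of $Y+X$ and $Y$ at $t$ lies between

$$\mathrm E[e^{\lambda_0X}(1-nX/t)]\qquad\text{and}\qquad\mathrm E[e^{\lambda_0X}].$$

For $\kappa\le\theta\le\kappa'$, the derivative of $\ln\mathrm E[e^{\theta X}]$ is $\mathrm E[Xe^{\theta X}]/\mathrm E[e^{\theta X}]$. It equals $\sum(\lambda_i-\theta)^{-1}$ in the first model and $\sum a_i$ in the second, with sums over the far jobs of $S$. Both are at most $2\Theta/(\kappa B^8)$.

For $t\ge t_j\ge\Theta/(2\kappa)$, the density ratio is therefore $(1+O(B^{-4}))\,\mathrm E[e^{\kappa X}]$. By (2.10), the two values of $\mathrm E[e^{\kappa X}]$ are within a factor $e^{n/B^3}$. Since $m_j$ vanishes before $t_j$, the claim follows.

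Finally, apply Theorem 1 to the modified jobs of $J$, with time unit $1/(\kappa B^3)$ and mean costs $t\mapsto\mathrm E[m_j(t+p(J_0))]$ in the modified model. Each job has at most $B^4$ phases. For the remaining rates $\lambda>\lambda'$, we have

$$\frac{\varepsilon}{4V}\le\frac{\lambda}{\lambda'}-1\le\frac{B^9}{\Theta},\qquad V\le20\Theta.$$

Thus (A1) and (A2) hold with $P=B^{O(1)}$. Concatenate the resulting sequences. The multiplicative losses amount to $1+O(\varepsilon)$, and the additive losses to $O(ne^{-2B})\,\mathrm{OPT}$. □

With a single rate, the cost of a job depends only on its position, so the problem is an assignment problem. A second rate already makes it hard.

**THEOREM 3.** *There is a constant $c>0$ such that it is NP-hard to find a sequence of cost at most $(1+n^{-c})\mathrm{OPT}$ for $1\mid p_j\sim\exp(\lambda_j)\mid\mathrm E[\sum f_j(C_j)]$. This holds even if only two rates occur, each $f_j$ is a deterministic polynomial of degree six with positive coefficients, and all rates and coefficients are ratios of integers bounded by a polynomial in $n$.*

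*Proof.* We reduce from maximum independent set (Garey and Johnson, 1979). Take a simple graph without isolated vertices. Number its edges $e=1,2,\dots$, orient them arbitrarily, and let $o_u$ be the out-degree of vertex $u$. For 0–1 vectors $s$ indexed by the vertices, put

$$\Psi(s)=\sum_{\text{edges }(u,v)}s_us_v-\sum_us_u.$$

If both ends of an edge are selected, deselecting one does not increase $\Psi$. So $-\min\Psi$ is the independence number.

Create the following positions, in order: one initial position, one position for each vertex, and five positions for each edge $e=(u,v)$. Let $n$ be their total number. Each position $k$ has a value $\beta_k\ge1$, which is a function of the bit $s_u$ of its owner $u$, if it has one.

| Position $k$ | Owner | $\beta_k$ | $x_k$ |
|---|---|---|---|
| initial | none | $1$ | $1$ |
| vertex $u$ | $u$ | $2+(3o_u-1)s_u$ | $1$ |
| edge $e$, first | none | $1$ | $e$ |
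| edge $e$, second | $u$ | $1$ | $e+1-s_u$ |
| edge $e$, third | $v$ | $2-s_v$ | $e+1-s_u$ |
| edge $e$, fourth | $u$ | $1$ | $e+1$ |
| edge $e$, fifth | $v$ | $1+s_v$ | $e+1$ |

There is one job $k$ for each position $k$. It is *long*, with mean $1+\rho$, if $k$ is the initial position or the second position of an edge. Other jobs have mean 1. The number $\rho\in(0,1)$ is chosen below.

For an owned position $k$, let $k^+$ be the cyclically next position with the same owner. Then $|k^+-k|\ge2$. Call a sequence *admissible* if every job $k$ is in position $k$ or, when $k$ is owned, in position $k^+$.

In an admissible sequence, the jobs of a vertex $u$ either all stay ($s_u=0$) or all move ($s_u=1$). So these sequences correspond bijectively to the vectors $s$. The last column of the table gives the number $x_k$ of long jobs in the first $k$ positions. An edge $e=(u,v)$ contributes $6e+5-3s_u+s_us_v$ to $\sum_k\beta_kx_k$. Hence

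$$\sum_k\beta_kx_k=\text{constant}+\Psi(s).\tag{2.11}$$

For unowned $k$, put $\alpha_k(t)=(t-k)^2$. For owned $k$, put

$$\alpha_k(t)=\frac{(t-k)^2(t-k^+)^2}{(k-k^+)^2}\left[\frac{\beta_k(0)\,(t-k^+-1)^2}{(k+1-k^+)^2}+\frac{\beta_{k^+}(1)\,(t-k-1)^2}{(k^++1-k)^2}\right].$$

Each $\alpha_k$ vanishes at the positions allowed for job $k$, and is at least $1/(2n^2)$ at every other integer. If an admissible sequence puts job $k$ in position $i$, then $\alpha_k(i+1)$ equals the value of $\beta_i$ for that sequence.

Let $\Gamma_i$ be a sum of $i$ independent exponential variables of mean 1. Since $\mathrm E[\Gamma_i^d]=i(i+1)\cdots(i+d-1)$, there is a polynomial $\tilde m_k$ of degree at most six with $\mathrm E[\tilde m_k(\Gamma_i)]=\alpha_k(i)$ for all $i\ge1$. Its coefficients are fixed integer combinations of those of $\alpha_k$. They are therefore ratios of polynomially bounded integers.

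The processing time of a long job is a sum of a geometric number, with mean $1+\rho$, of exponential variables of mean 1. Thus the total time of $i$ jobs, of which $x$ are long, is distributed as $\Gamma_{i+Y}$, where $Y$ is independent of the summands and $\mathrm E[(1+\zeta)^Y]=(1-\rho\zeta)^{-x}$. Newton's formula, with $\Delta$ denoting the forward difference, gives

$$\mathrm E[\tilde m_k(\Gamma_{i+Y})]=\alpha_k(i)+\sum_{d=1}^6\rho^d\binom{x+d-1}{d}\Delta^d\alpha_k(i).\tag{2.12}$$

Choose an integer $U=n^{O(1)}$ that exceeds the absolute values of all coefficients of the $\tilde m_k$, and also exceeds

$$\sum_k\sum_{d=1}^6\ \max_{0\le x\le i\le n}\binom{x+d-1}{d}|\Delta^d\alpha_k(i)|.$$

These quantities do not depend on $\rho$. Set $\rho=1/(10n^2U)$.

Use the costs $\tilde m_k$ for the moment. By (2.12), an inadmissible sequence costs at least $1/(2n^2)-\rho U=4\rho U$. An admissible sequence costs at most $\rho U$, and its cost differs from $\rho\sum_k\beta_kx_k$ by at most $\rho^2U\le\rho/10$. By (2.11), any sequence within $\rho/2$ of the optimum is admissible and minimizes the integer-valued function $\Psi$.

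Finally, put

$$f_k(t)=\tilde m_k(t)+U\,\mathrm E[p_k]\,(1+t+\dots+t^6).$$

All coefficients are now positive. The added costs satisfy (1.3) with equality under every numbering. By the theorem of Cai and Zhou, they add the same amount to every sequence. Every sequence now costs at most $n^{O(1)}$, so for a suitable $c$, a relative error of $n^{-c}$ is an absolute error below $\rho/2$. □

**COROLLARY TO THEOREM 3.** *With exponential processing times of two rates and job-dependent random due dates, it is NP-hard to minimize the expected weighted number of tardy jobs. The same holds for the expected weighted tardiness.*

*Proof.* Drop the constant terms of the polynomials $f_k$ above, and fix $t_0>0$. For $\psi\equiv1$ in (1.2), take

$$w_k=f_k(t_0),\qquad \Pr(d_k\le t)=f_k(\min\{t,t_0\})/w_k\quad(t\ge0),$$

with $d_k\ge0$. For $\psi(x)=x$, do the same with $f'_k$ in place of $f_k$.

In both cases the new mean cost equals $f_k$ on $[0,t_0]$, and lies between 0 and $f_k$ afterwards. The cost of any sequence changes by at most $\sum_k\mathrm E[p(N)f_k(p(N))]/t_0$. This is below $\rho/4$ for some $t_0=n^{O(1)}$, so an optimal sequence still minimizes $\Psi$. □

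## 3. Examples of applications

The first example extends an application of Cai and Zhou (2005) to non-identical contracts. The second has penalties with several thresholds.

**EXAMPLE 2.** In Example 7 of Cai and Zhou (2005), a laboratory tests items until failure on a facility that may break down. The contracts there share one due date distribution and one rule for reducing late payments.

Suppose instead that contract $j$ pays $v_jD_j(t)$ on delivery at time $t$, where $v_j\ge0$ and $D_j$ is its own non-increasing random process with values in $[0,1]$. Nothing is paid after a breakdown time $\tau$, which may have any distribution. Assume that $\tau$ and the $D_j$ are jointly independent of the testing times. The loss

$$f_j(t)=v_j\big(1-D_j(t)I_{\{t\le\tau\}}\big)$$

is non-negative and non-decreasing.

Let each test consist of an integer set-up time followed by several exponential stages. If the set-up times, numbers of stages and stage means are polynomially bounded integers, Theorem 1 applies. It gives an expected loss within $1+\varepsilon$ of the minimum, using quasi-polynomially many operations and evaluations.

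**EXAMPLE 3.** A workshop has exponential repair times. Each customer specifies several dates, a lump-sum penalty for missing each date, and a rate of further compensation between dates. The cost functions are piecewise linear with jumps at different times, so (1.3) generally fails. For arbitrary rational data, Theorem 2 gives a $(1+\varepsilon)$-optimal sequence in time quasi-polynomial in the input length. The guarantee remains multiplicative however unlikely the penalties are.

## 4. Concluding remarks

Without the ordering condition (1.3), the exponential sequencing problem is strongly NP-hard, so no polynomial-time rule solves it exactly unless P = NP. Under the hypotheses of Theorem 1 or Theorem 2, it can nevertheless be approximated to any fixed accuracy in quasi-polynomial time, while the instances satisfying (1.3) are still solved exactly.

The exponents are large and have not been optimized, so the schemes are of theoretical interest. We have not determined whether a polynomial-time approximation scheme exists. Our benchmark is the best fixed sequence, as in Cai and Zhou (2005). Adaptive policies, preemption and release dates are left for further study.
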